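# Universality and Hardness of Unsupervised Ground Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distances between the samples and between the features of a dataset can be learned without labels by computing each from the other until they no longer change. In practice, this is done with Sinkhorn divergences. Convergence is known only under strong regularization, and Auffenberg, Bresch, Melnyk and Steidl asked for a justification beyond this regime, possibly through another metric on the iterates. We show that none exists for general data. For every entropic parameter $0<\varepsilon<\infty$ and every inward-pointing vector field on a ball, there is an open set of positive datasets on which the iteration follows an arbitrarily close vector field, from every squared Euclidean initialization. Hence the method can have any number of stable solutions, a single unstable one, or a chaotic attractor. Moreover, computing an approximate squared Euclidean fixed point by any algorithm is PPAD-hard. We also prove universality and hardness for the Gaussian Mahalanobis model.

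## 1 Introduction

Clustering requires a distance between samples. For histograms, optimal transport (OT) builds such a distance from a ground metric on the features, which can be fitted if labels are available [5]. Without labels, Huizing, Cantini and Peyré [13] use that the features are themselves histograms over the samples. They compute sample distances from feature distances and vice versa, normalize, and repeat. Since exact OT is expensive, their single-cell experiments use the Sinkhorn divergence [4, 10] with an entropic parameter $\varepsilon>0$. The fixed points are then called *Sinkhorn singular vectors*. Tree-Wasserstein distances [9] and kernels of Mahalanobis distances [2] have been proposed as further substitutes.

For exact OT, the iterated map is order-preserving and homogeneous, so it belongs to nonlinear Perron–Frobenius theory [14, 16]. The same structure underlies results on eigendistances of Markov chains [20] and on discrete Ricci flow [15]. At the other extreme, $\varepsilon=\infty$, the method reduces to principal component analysis [13]. For $0<\varepsilon<\infty$, and for Mahalanobis kernels, Auffenberg, Bresch, Melnyk and Steidl [2] proved convergence when an additive regularizer is large enough to make the map contractive. They observed convergence in other cases too, left its explanation as an open problem, and suggested looking for a better metric. They also report a Sinkhorn run whose residual stagnates.

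This paper shows that the behavior at the two extremes says nothing about the parameters in between. For every fixed $0<\varepsilon<\infty$, we prove two results.

1. The Sinkhorn iteration is *universal*. Up to an arbitrarily small $C^1$ error, every inward-pointing vector field on a ball describes its long-time behavior on an open set of datasets (Theorem 8). Therefore neither uniqueness nor convergence holds for almost all data, and no change of metric makes the iteration contractive in general.
2. Computing an approximate squared Euclidean Sinkhorn singular vector is PPAD-hard, that is, at least as hard as computing a Nash equilibrium (Theorem 10).

Theorem 13 gives counterparts for the Gaussian Mahalanobis model of [2].

Universality of population dynamics and reaction networks is a known phenomenon, going back at least to Smale [19]; see [1, 7] for recent versions. From this literature we borrow the use of fast auxiliary variables. The difficulty here is that both half-steps come from a single data matrix, so their linear parts are adjoint, and that every entry of the distance matrix must be controlled from every initialization. We use nearly diagonal data that encode a random walk. Its reversible part selects a space of quadratic forms, and its irreversible part programs a cubic differential equation on that space.

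**Outline of the paper.** Section 2 recalls the algorithm and shows that a cubic matrix flow can encode any vector field and any game. Section 3 realizes this flow with Sinkhorn divergences and proves the main results. Section 4 treats Mahalanobis-like distances. The appendix states the external theorems that we use.

## 2 Fixed Point Algorithms and a Matrix Flow

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $e_i$ for the unit vectors and $\Sigma_n$ for the probability simplex. Further, $\langle x\rangle=\mathbf 1^{\mathrm T}x$ and $\|A\|_\infty=\max_{i,j}|A_{ij}|$. Given a map $\mathcal F$ from feature matrices to sample matrices and a map $\mathcal G$ in the opposite direction, the method of [2, 13] is the following.

**Algorithm 1.** Starting from $A^0$ with $\|A^0\|_\infty=1$, compute for $t=0,1,\dots$
$$
B^{t+1}=\frac{\mathcal F(A^t)}{\|\mathcal F(A^t)\|_\infty},\qquad A^{t+1}=\frac{\mathcal G(B^{t+1})}{\|\mathcal G(B^{t+1})\|_\infty}=:\tilde{\mathcal T}(A^t).
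$$

We call $A$ a *$\xi$-fixed point* if $\|A\|_\infty=1$ and $\|\tilde{\mathcal T}(A)-A\|_\infty\le\xi$. On the datasets of Section 3, Algorithm 1 will be a perturbed Euler scheme for the differential equation introduced next.

### 2.1 A Cubic Matrix Flow

Let $q'$ be a symmetric bilinear map on $\mathbb R^n$ with $q'(\Sigma_n,\Sigma_n)\subset\Sigma_n$, and set
$$
q(x,y)=\tfrac14\big(\langle y\rangle x+\langle x\rangle y\big)+\tfrac12q'(x,y).
$$
Then
$$
\|q(w,x)\|_1\le\tfrac34\langle x\rangle\|w\|_1\qquad\text{if }x\ge0,\ \langle w\rangle=0. \tag{1}
$$
For $0<\varrho\le1$, define
$$
R(p)=q(p,p)-p+\varrho\,(\mathbf 1/n-p),\qquad r=\frac{\varrho^2}{n^2(1+\varrho)},\qquad \beta_*=\frac{\varrho}{n(1+\varrho)}.
$$
Note that $\beta_*(\beta_*+rn)=r$ and $rn=\varrho\beta_*$.

Let $D=3n^3$. We consider symmetric matrices $G$ indexed by $[4]\times[D]$, that is, by four blocks of $D$ indices. The indices in $J=[3]\times[n]$ are *active* and the others *passive*. We denote by $x^1,x^2,x^3\in\mathbb R^n$ the active diagonal entries of $G$ in the first three blocks, and put $s_j=\langle x^j\rangle$.

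A *reaction* $g$ consists of a cyclic permutation $(j,j',j'')$ of $(1,2,3)$ and a triple $(a,b,o)\in[n]^3$. It has inputs $a_g=(j',a)$ and $b_g=(j'',b)$, output $o_g=(j,o)$, and weight $\theta_g=\sqrt{q(e_a,e_b)_o}\in[0,1]$. Each of the $D$ reactions also receives its own index $c_g$ in the fourth block. Using permanents of $3\times3$ submatrices, define
$$
\mathcal K(G)_{o,o'}=\sum_{g:\,o_g=o}\ \sum_{g':\,o_{g'}=o'}\theta_g\theta_{g'}\operatorname{per}G[a_g,b_g,c_g\,|\,a_{g'},b_{g'},c_{g'}]. \tag{2}
$$
This is a Gram matrix with respect to $G^{\otimes3}$, so $G\succeq0$ implies $\mathcal K(G)\succeq0$.

Let $\mathcal Z\subset\mathbb R^{4D}$ be the convex hull of the points $\pm3\cdot\mathbf 1_J$ and the product of the $\ell_1$ unit balls of the four blocks. Define a norm and a linear form by
$$
\nu(G)=\tfrac1{108}\max_{z,z'\in\mathcal Z}|(z-z')^{\mathrm T}G(z-z')|,\qquad \ell(G)=\tfrac13\mathbf 1_J^{\mathrm T}G\mathbf 1_J .
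$$
For $G\succeq0$, the maximum is attained at extreme points. We call $G$ *regular* if $G\succ0$ and the maximum is attained only at the pair $\pm3\cdot\mathbf 1_J$. This is an open condition, and it implies $\nu=\ell$.

Suppose that $G\succeq0$ is diagonal, with passive entries at most $s=s_1+s_2+s_3$. Then the pair $\pm3\cdot\mathbf 1_J$ gives the value $36s$, and all other pairs of extreme points give at most $25s$. So $\nu(G)=\ell(G)$, and for $s>0$ all nearby positive definite matrices are regular.

The flow of interest is
$$
\dot G=f(G):=r\,\nu(G)\,I+\nu(G)^{-2}\mathcal K(G). \tag{3}
$$
The field $f$ is positively homogeneous and Lipschitz, and it induces a semiflow on the compact set of rays of positive semidefinite matrices. Let $\mathcal A$ be its global attractor, the intersection of the images of this set over all times.

We need four subspaces $\mathbb V_4\supset\mathbb V_3\supset\mathbb V_2\supset\mathbb V_1$:

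- In $\mathbb V_4$, all passive rows agree with those of $\beta I$ for some number $\beta$.
- In $\mathbb V_3$, the matrix is also diagonal.
- In $\mathbb V_2$, also $x^1=x^2=x^3$.
- In $\mathbb V_1$, also $\beta=\beta_*s_1$.

**Lemma 1.**
1. *We have $\mathcal A\subset\mathbb V_1$. On $\mathcal A$, the vector $p=x^1/s_1$ lies in the global attractor of $\dot p=R(p)$ on $\Sigma_n$.*
2. *There is $C$, polynomial in $n$ and $1/\varrho$, with the following property. If $G\succeq0$, $\nu(G)=1$ and $\|f(G)-\mu G\|_\infty\le\xi\le1/C$ for some $\mu\in\mathbb R$, then $\|R(x^1/s_1)\|_1\le C\xi$.*

*Proof.* The passive rows of $\mathcal K(G)$ vanish, so $f$ takes values in $\mathbb V_4$. For $G\in\mathbb V_4$, row $c_g$ of the submatrix in (2) vanishes unless $g=g'$. Thus $f(\mathbb V_4)\subset\mathbb V_3$. On $\mathbb V_3$, equation (3) reads
$$
\dot\beta=r\nu,\qquad \dot x^1=r\nu\mathbf 1+\beta\nu^{-2}q(x^2,x^3)\quad\text{and cyclically}. \tag{4}
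$$

1\. The semiflow maps $\mathcal A$ onto itself. Hence $\mathcal A$ lies in every closed set of rays that its orbits approach uniformly, and we use this repeatedly.

The trace of $G(t)$ grows exponentially. The distance to $\mathbb V_4$ is constant, so the distance to $\mathbb V_3$ grows at most linearly. This gives $\mathcal A\subset\mathbb V_3$. By (4), $|s_j-s_{j'}|$ is nonincreasing and $s_j-n\beta$ is nondecreasing. On $\mathcal A$ we therefore have $s_1=s_2=s_3=:s\ge n\beta$, and so $\nu=s$.

By (1), $\|x^j-x^{j'}\|_1$ now grows at a relative rate of at most $\frac34\beta/s\le\frac34\dot s/s$. This gives $\mathcal A\subset\mathbb V_2$. Finally, $b=\beta/s$ solves $\dot b=r-rnb-b^2$ and tends to $\beta_*$. So $\mathcal A\subset\mathbb V_1$, where (4) becomes $\dot p=\beta_*R(p)$.

2\. Taking traces shows $1/C\le\mu\le C$. Hence $G$ is within $O(\xi)$ of $\mathbb V_4$, and then of $\mathbb V_3$. All relations below hold up to $O(\xi)$, with polynomial constants.

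By (4), $\mu\beta=r$ and $\mu x^1=r\mathbf 1+\beta q(x^2,x^3)$, and cyclically. Subtracting gives $(\mu+\beta s_3)(s_1-s_2)=0$, so all $s_j$ equal some $s$. From $\mu s=rn+\beta s^2$ we get $s\ge n\beta\ge 1/C$ and $\mu\ge\beta s$. Thus $s=\nu(G)=1$. The identity $\mu(x^1-x^2)=-\beta q(x^1-x^2,x^3)$ and (1) yield $x^1=x^2$, and likewise $x^2=x^3$. Now $\mu=rn+\beta$ and $\mu\beta=r$ force $\beta=\beta_*$, and the equation for $x^1$ becomes $R(x^1)=0$. ∎

### 2.2 Prescribed Dynamics and Games

We choose $q'$ to describe a population in which each individual has one of $k$ colors and remembers the last $M$ colors it has met. Let $n=k^{M+1}$ and index the coordinates by $\mathbf i=(i_0,\dots,i_M)\in[k]^{M+1}$. Let $\pi(p)\in\mathbb R^k$ be the marginal of the color $i_0$.

The stochastic matrix $T_\pi$ sends $\mathbf i$ to $(i_0,i',i_1,\dots,i_{M-1})$, where $i'$ has law $\pi$. It depends linearly on $\pi$. Given a rule $\varphi:[k]^{M+1}\to\Sigma_k$, the stochastic matrix $T'$ replaces $i_0$ by a color with law $\varphi(\mathbf i)$. For $0\le\delta<1$, let $q'$ be the symmetrization of
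$$
(x,y)\mapsto(1-\delta)T_{\pi(y)}x+\delta\langle y\rangle T'x .
$$
For $p\in\Sigma_n$ and $\pi=\pi(p)$, we have $T_\pi^Mp=\pi^{\otimes(M+1)}$ and
$$
R(p)=\tfrac12(T_\pi p-p)+\tfrac\delta2(T'p-T_\pi p)+\varrho(\mathbf 1/n-p), \tag{5}
$$
$$
\pi(R(p))=\tfrac\delta2\Big(\sum_{\mathbf i}p_{\mathbf i}\varphi(\mathbf i)-\pi\Big)+\varrho(\mathbf 1/k-\pi). \tag{6}
$$

A $C^1$ vector field $V$ on the closed unit ball $\mathbb B^d$ is *inward* if $\langle V(u),u\rangle<0$ on the boundary. We represent rays by points of the hyperplane $\{\ell=1\}$, on which (3) induces the field $\bar f(G)=f(G)-\ell(f(G))G$.

**Lemma 2.** *Let $V$ be inward and $\zeta>0$. There exist $q$, $\varrho$, $\zeta'>0$ and compact neighborhoods $\mathcal U_0\subset\mathcal U\subset\{\ell=1\}$ of $\mathcal A$, consisting of regular matrices, with the following property. Let $\Psi=\mathrm{id}+h_0\hat f:\mathcal U\to\{\ell=1\}$, where $0<h_0<\zeta'$ and $\|\hat f-\bar f\|_{C^1(\mathcal U)}<\zeta'$. Then there is a $C^1$ embedding $\iota_0:\mathbb B^d\to\mathcal U_0$ such that*
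$$
\Psi\circ\iota_0=\iota_0\circ(\mathrm{id}+h\tilde V),\qquad 0<h<\zeta,\qquad\|\tilde V-V\|_{C^1}<\zeta ,
$$
*where $\mathrm{id}+h\tilde V$ embeds $\mathbb B^d$ into itself. If $G^t\in\mathcal U_0$ and $G^{t+1}-\Psi(G^t)$ decays geometrically, then so does the distance of $G^t$ to $\iota_0(\mathbb B^d)$, with constants depending only on $\Psi$ and on those of the first decay.*

*Proof.* *Step 1: the rule.* Let $k=d+1$. Identify $\mathbb B^d$ affinely with a ball in the relative interior of $\Sigma_k$, centered at $\mathbf 1/k$. For small $\kappa>0$, the map $F=\mathrm{id}+\kappa V$ sends $\mathbb B^d$ into its interior. Extend it to a $C^1$ map from $\Sigma_k$ into a smaller concentric ball $\mathbb B_1$, and put $\varphi(\mathbf i)=F\big(\frac1M\sum_{j=1}^Me_{i_j}\big)$.

Then $F_M(u)=\sum_{\mathbf i}u^{\otimes(M+1)}_{\mathbf i}\varphi(\mathbf i)$ is the Bernstein polynomial of $F$. It converges to $F$ in $C^1$, since its derivatives are averages of difference quotients of $F$ at empirical distributions. Fix $M$ with $\|F_M-F\|_{C^1}<\kappa\zeta/2$. We set $\varrho=\delta^2$ and take $\delta$ small.

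By (6), $\pi\in\mathbb B_1$ on the attractor of $R$. By (5), the vector $y=p-\pi^{\otimes(M+1)}$ satisfies $\dot y=\frac12(T_\pi-I)y+O(\delta)$. Any product of $M$ matrices of the form $T_\pi$ annihilates all vectors with zero color marginal. So the propagator of this linear equation decays exponentially, and $y=O(\delta)$ on the attractor.

*Step 2: normal stability.* Divide the passive rows and columns of $G$ by $\sqrt{\beta_*}$, and multiply time by $\beta_*$. Where $\nu=\ell$, the field becomes
$$
f_\delta(G)=\ell(G)\big(\tfrac\varrho nI_J+(1+\varrho)I_{J^c}\big)+\ell(G)^{-2}\mathcal K(G),
$$
where $I_J$ and $I_{J^c}$ are the coordinate projections. Let $G_u$ be the diagonal matrix with $x^j=u^{\otimes(M+1)}$ and passive entries $1$, for $u$ in a slightly larger ball $\mathbb B'$. A neighborhood of these matrices, independent of $\delta$, corresponds to regular matrices. There $f_\delta\to f_0$ in $C^2$ as $\delta\to0$, and $f_0(G_u)=G_u$.

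The derivative $Df_0(G_u)$ is the identity along the cone over $\{G_u\}$ and preserves each rescaled $\mathbb V_j$. With $p=u^{\otimes(M+1)}$, its other eigenvalues are as follows.

- On vectors in $\mathbb V_1$ with zero color marginal, it acts as $\frac12(I+T_u)$ with $T_u$ nilpotent. The eigenvalue is $\frac12$.
- On $\mathbb V_2/\mathbb V_1$, the eigenvalue is $-1$, since $f_0$ exchanges $s$ and $\beta$.
- On $\mathbb V_3/\mathbb V_2$, it acts on the differences $x^j-x^{j'}$ as $-q(\cdot,p)$. By (1), the eigenvalues are $-1$ or have modulus at most $\frac34$.
- On the last two quotients, it vanishes.

Thus the equilibria $G_u$ of $\bar f_0$ are linearly stable in all normal directions. Introduce coordinates $G=G_u+B(u)w$, where $B(u)$ is a smooth basis of the stable subspace of $D\bar f_0(G_u)$, orthonormal for a Lyapunov inner product. Then
$$
\bar f_0(u,w)=\big(0,H(u)w\big)+O(|w|^2),\qquad H(u)+H(u)^{\mathrm T}\preceq-4\alpha I
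$$
for some $\alpha>0$. The stable subspace contains the vectors of $\mathbb V_1$ with zero color marginal, so $u=\pi(p)$ on $\mathbb V_1$.

For a large constant $C_0$, set $\mathcal U=\{u\in\mathbb B',\,|w|\le C_0\delta\}$, and define $\mathcal U_0$ likewise with $\mathbb B^d$. By Step 1 and Lemma 1, both are neighborhoods of $\mathcal A$.

*Step 3: the invariant graph.* Write $\bar f_\delta=(a,b)$. Since $\mathbb V_1$ is invariant, (5) and (6) give, in $C^1$,
$$
a(u,0)=\tfrac\delta2(F_M(u)-u)+O(\delta^2),\qquad b(u,0)=O(\delta).
$$
By the $C^2$ convergence, we have on $\mathcal U$
$$
\partial_ua,\ \partial_ub=O(\delta),\qquad\partial_wa,\ \partial_u\partial_wa=o(1),\qquad\partial_wb=H(u)+o(1).
$$
After $\delta$, choose $\zeta'$ so small that $\Psi$ reads $\mathrm{id}+h_1(\hat a,\hat b)$, where $h_1=\beta_*h_0$ and $(\hat a,\hat b)$ is within $\delta^2$ of $(a,b)$ in $C^1$. Extend $\hat a,\hat b$ to all $u\in\mathbb R^d$ by composing with a fixed smooth map $\mathbb R^d\to\mathbb B'$ that has bounded derivatives and is the identity on $\mathbb B^d$.

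The extended map preserves $|w|\le C_0\delta$, and its Lipschitz constants satisfy
$$
L_{uu},L_{wu}=O(h_1\delta),\qquad L_{uw}=O(h_1),\qquad L_{ww}\le1-\alpha h_1 .
$$
Theorem A.1 gives an invariant graph $w=\mathsf w(u)$ with $\|\mathsf w\|_{C^1}=O(\delta)$. Hence $\hat a(u,\mathsf w(u))=\frac\delta2(F_M(u)-u)+o(\delta)$ in $C^1(\mathbb B^d)$.

Put $\tilde V=\frac2{\kappa\delta}\hat a(\cdot,\mathsf w(\cdot))$ and $h=h_1\kappa\delta/2$. We may assume $\zeta$ so small that $\mathrm{id}+h\tilde V$ embeds $\mathbb B^d$ into itself. The last claim holds because $\Psi$ contracts $|w-\mathsf w(u)|$ by a fixed factor. ∎

For games, we use that imitation produces the replicator equation [12].

**Lemma 3.** *Let $U\in[0,1]^{k\times k}$ and $0<\kappa<1$. Choose $M=2$, $\delta=\kappa/(15k)$, $\varrho=\delta\kappa/2$ and $\varphi(\mathbf i)=U_{i_1i_2}e_{i_1}+(1-U_{i_1i_2})e_{i_0}$. If $p\in\Sigma_n$ and $\|R(p)\|_1\le\delta^2$, then $\pi=\pi(p)$ satisfies*
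$$
\max_i(U\pi)_i\le\pi^{\mathrm T}U\pi+\kappa. \tag{7}
$$

*Proof.* By (5), $\|T_\pi p-p\|_1\le6\delta$, so $\|p-\pi^{\otimes3}\|_1\le12\delta$. Inserting this into (6) gives, for every $i$,
$$
\big|\pi_i\big((U\pi)_i-\pi^{\mathrm T}U\pi-\kappa\big)+\kappa/k\big|\le14\delta<\kappa/k .
$$
Hence the inner bracket is negative. ∎

## 3 Sinkhorn Divergences

Fix $0<\varepsilon<\infty$. For a nonzero symmetric matrix $A$ with zero diagonal, let $\varepsilon_A=\varepsilon\|A\|_\infty$. For histograms $x,y$, define
$$
W_A(x,y)=\min_\Pi\ \langle A,\Pi\rangle+\varepsilon_A\operatorname{KL}(\Pi,xy^{\mathrm T}),\qquad S_A(x,y)=W_A(x,y)-\tfrac12\big(W_A(x,x)+W_A(y,y)\big),
$$
where $\Pi$ runs over the couplings of $x$ and $y$.

For a dataset $X\in\mathbb R_{>0}^{m\times m}$, let the rows $P_i$ of $P$ be the normalized columns of $X$, and let the rows $Q_i$ of $Q$ be its normalized rows. We set
$$
\mathcal F(A)_{ij}=S_A(P_i,P_j)+\tau\|A\|_\infty\|P_i-P_j\|_1 ,
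$$
and define $\mathcal G$ in the same way with $Q$. Algorithm 1 is then the Sinkhorn power iteration of [13], called SEVn in [2].

We identify $A$ with the bilinear form $\Gamma(p,p')=-\frac12p^{\mathrm T}Ap'$ on zero-sum vectors, so that $A_{ij}=\Gamma(e_i-e_j,e_i-e_j)$. Matrices representing forms are only evaluated on zero-sum vectors. The cone $\mathbb E_m=\{A:\Gamma\succeq0\}$ consists of the squared Euclidean distance matrices. It also contains the usual initializations: the Euclidean, $\ell_1$ and discrete metrics.

**Remark 4.** For $A\in\mathbb E_m\setminus\{0\}$, the kernel $e^{-A/\varepsilon_A}$ is positive semidefinite, so $S_A\ge0$ by [10]. On the larger class of semi-distance matrices used in [2], this can fail. Take $A_{12}=1$, $A_{13}=A_{23}=t$, $x=(\frac12,\frac12,0)$ and $y=e_3$. Then $S_A(x,y)=t-\frac12W_A(x,x)$ is negative for small $t$. Our datasets preserve $\mathbb E_m$, so the effects below do not come from negative divergences.

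### 3.1 Concentrated Histograms

Let $\psi(t)=e^t-1-t$. For $L\in\mathbb R^{m\times m}$, define
$$
\mathcal N_L(A)_{ij}=\frac{\varepsilon_A}2\sum_{k,l}L_{ik}L_{jl}\,\psi\Big(\frac{2\Gamma(e_k-e_i,e_l-e_j)}{\varepsilon_A}\Big).
$$
The Taylor coefficients of $\psi$ are nonnegative. By the Schur product theorem, $\mathcal N_L(A)\succeq0$ for $A\in\mathbb E_m\setminus\{0\}$.

**Lemma 5.** *Let $P=I+\eta L+O(\eta^2)$ and $\tau=\tau_1\eta^2$ with $\tau_1>0$. As $\eta\to0$, the form of $\mathcal F(A)$ is*
$$
P\Gamma P^{\mathrm T}+\eta^2\big(\mathcal N_L(A)+\tau_1\|A\|_\infty I\big)+O(\eta^3\|A\|_\infty).
$$
*In particular, $\mathcal F$ maps $\mathbb E_m\setminus\{0\}$ into the interior of $\mathbb E_m$ for small $\eta$. Where $\|A\|_\infty$ is attained at a single pair, the derivative of the remainder is $o(\eta^2)$, locally uniformly.*

*Proof.* By homogeneity, let $\|A\|_\infty=1$. Put $x=P_i$, $y=P_j$ and $c_{kl}=-2\Gamma(e_k-e_i,e_l-e_j)$. The difference $A_{kl}-c_{kl}$ is a function of $k$ plus a function of $l$. So replacing the cost $A$ by $c$, with the same entropic weight $\varepsilon$, does not change $W_A(x,y)-x^{\mathrm T}Ay$.

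With $\Pi^0_{kl}=x_ky_le^{-c_{kl}/\varepsilon}$, the objective for the cost $c$ equals
$$
\varepsilon\Big(1-\sum_{k,l}\Pi^0_{kl}\Big)+\varepsilon\sum_{k,l}\Big(\Pi_{kl}\log\frac{\Pi_{kl}}{\Pi^0_{kl}}-\Pi_{kl}+\Pi^0_{kl}\Big).
$$
The last sum lies between $0$ and $\sum(\Pi_{kl}-\Pi^0_{kl})^2/\Pi^0_{kl}$. Consider
$$
\Pi=xy^{\mathrm T}+\sum_{k,l}(\Pi^0_{kl}-x_ky_l)(e_k-e_i)(e_l-e_j)^{\mathrm T},
$$
which has the correct marginals. Since $c$ vanishes on row $i$ and column $j$, the difference $\Pi-\Pi^0$ is supported there. Its entries are $O(\eta x_k)$ at $(k,j)$, $O(\eta y_l)$ at $(i,l)$, and $O(\eta^2)$ at $(i,j)$. Hence $\Pi\ge0$ for small $\eta$, and the upper bound is $O(\eta^3)$. We obtain
$$
W_A(x,y)=x^{\mathrm T}Ay-\varepsilon\sum_{k,l}x_ky_l\,\psi(-c_{kl}/\varepsilon)+O(\eta^3).
$$
The debiasing terms in $S_A$ vanish on zero-sum vectors. Moreover, $\|P_i-P_j\|_1=2+O(\eta)$ for $i\neq j$, which gives the form $I+O(\eta)$. This proves the expansion and the invariance of the cone.

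Finally, regard $A$ and $\varepsilon_A$ as independent variables. The function $\eta^{-2}(W_A(x,y)-x^{\mathrm T}Ay)$ is concave in them, and it is differentiable because the optimal coupling is unique. It converges pointwise to a smooth function, so Theorem A.2 gives convergence of the derivatives. ∎

### 3.2 Construction of the Dataset

Fix weights $\theta_g\in[0,1]$, a number $\varrho$ and an integer $N\ge2$. In this subsection, constants may depend on $\varepsilon$ and are otherwise polynomial in $D$, $1/\varrho$ and $N$. Constants in error terms written as powers of $1/N$ do not depend on $N$.

**The points.** Let $\gamma=2/(2N-1)$. Let $\Omega_1\subset\mathbb R^D$ consist of the points $\pm(j-\frac12)\gamma e_a$ with *height* $j\in[N]$ and $a\in[D]$. We define a symmetric Markov matrix $K_1$ on $\Omega_1$ as follows.

- On each half-axis, heights $j$ and $j+1$ are joined with probability $\kappa_j=(1-j^2/N^2)/8$.
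- From height $1$, with probability $\frac14$, the chain jumps to a uniformly chosen point of height $1$ on another axis.
- Otherwise it stays where it is.

Let $\Omega=\Omega_1^4\subset\mathbb R^{4D}$ and $K=K_1^{\otimes4}$. The uniform law on $\Omega$ has mean zero and covariance $vI$, where $\frac1{3D}\le v\le\frac1D$. Put $\lambda=1/(4N^2)$.

We add two points $z_\pm=\pm3\cdot\mathbf 1_J$, so that there are $m=(2DN)^4+2$ points $z_i$. Extend $K$ by letting $z_\pm$ jump to $z_j\in\Omega$ with probability
$$
K_{\pm,j}=\frac{\lambda}{1-v/10}\cdot\frac{1+\langle z_\pm,z_j\rangle/10}{|\Omega|}>0,
$$
and stay otherwise. There are no jumps into $z_\pm$.

Let $Z$ be the matrix with rows $z_i^{\mathrm T}$. Let $Z^*$ have columns $z_i/(v|\Omega|)$ for $z_i\in\Omega$, and zero columns for $z_\pm$. Then $Z^*Z=I$ and $Z^*\mathbf 1=0$.

**Lemma 6.** *We have $KZ=(1-\lambda)Z$ and $Z^*K=(1-\lambda)Z^*$. On $\mathbb U=\{u:\sum_{z_i\in\Omega}u_i=0,\ Z^*u=0\}$, the matrix $K$ acts symmetrically, with spectrum in $[0,1-\lambda-\lambda_1]$ for some $\lambda_1\ge1/C$.*

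*Proof.* Let $H$ be the Laplacian of the path $[N]$ with weights $\kappa_j$. The uniform jump to another axis acts on functions of the half-axis with eigenvalues $1$, $0$ and $-\frac1{D-1}$. These belong to the constant, the odd, and the even mean-zero functions. Accordingly, $I-K_1$ splits into copies of
$$
H,\qquad H'=H+\tfrac14e_1e_1^{\mathrm T},\qquad H''=H'+\tfrac1{4(D-1)}e_1e_1^{\mathrm T}.
$$
The first two are the even and odd parts of the Laplacian on a full axis with central weight $\kappa_0=\frac18$. That Laplacian does not raise the degree of a polynomial, and multiplies the leading coefficient in degree $j$ by $j(j+1)\lambda/2$. So $H$ has eigenvalues $0,3\lambda,\dots$, and $H'$ has eigenvalues $\lambda,6\lambda,\dots$.

The first unit eigenvector $\phi$ of $H'$ is proportional to $(2j-1)_j$, so $\phi_1^2\ge1/(2N^3)$. For a unit vector $u$ with component $u^\perp$ orthogonal to $\phi$, we have
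$$
u^{\mathrm T}H''u\ge\lambda+5\lambda|u^\perp|^2+\tfrac1{4D}u_1^2,\qquad \phi_1\le|u_1|+2|u^\perp| .
$$
Hence $H''\succeq(\lambda+1/C)I$.

The diagonal of $K_1$ is at least $\frac12$, so $K_1\succeq0$. Taking products of eigenvalues proves the claims on $\Omega$. Conditioned on a jump, the mean position after leaving $z_\pm$ is $vz_\pm/10$, which gives $KZ=(1-\lambda)Z$ in the two added rows. For $u\in\mathbb U$, we have $(Ku)_\pm=(1-\frac{\lambda}{1-v/10})u_\pm$. ∎

**The data.** For $z_i,z_j\in\Omega$, write $\Delta=z_j-z_i$ and $\bar z=\frac12(z_i+z_j)$. Then $\|\Delta\|_\infty\le\gamma$ whenever $K_{ij}>0$. The reactions are encoded in
$$
E_{ij}=\frac{K_{ij}}{D\gamma^3}\sum_g\theta_g\,\bar z_{o_g}\Delta_{a_g}\Delta_{b_g}\Delta_{c_g}.
$$
This matrix is antisymmetric, and $|E_{ij}|\le K_{ij}$. With $E_0=E-\operatorname{diag}(E\mathbf 1)$, define
$$
X=I+\eta(K+E)+\eta^2\big(2\cdot\mathbf 1\mathbf 1^{\mathrm T}-\tfrac12E_0^{\mathrm T}E_0\big)\quad\text{on }\Omega\times\Omega, \tag{8}
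$$
and $X_{\pm,\pm}=\eta^2$, $X_{\pm,j}=X_{j,\pm}=\eta^3K_{\pm,j}$, $X_{\pm,\mp}=\eta^5$. The entries of $E_0^{\mathrm T}E_0$ are at most $2$ in modulus, so $X>0$. We also admit every positive dataset whose matrices $P,Q$ differ from those of $X$ by less than $\eta^3$ entrywise. These *admissible* datasets form an open set. Finally, set
$$
t_N=\frac{v(1-\lambda/2)(2\lambda v)^3}{D\gamma^3},\qquad\omega=\frac{8t_N^2}{(108\,\varepsilon v)^2},\qquad\tau_1=\frac{\omega rv|\Omega|}{216},\qquad\tau=\tau_1\eta^2 .
$$

Extend $E_0$ by zero and let $L_\pm=K-I\pm E_0$. Then $Q=I+\eta L_++O(\eta^2)$ and $P=I+\eta L_-+O(\eta^2)$. By Lemma 5, the form of $\mathcal G(\mathcal F(A))$ is
$$
QP\,\Gamma\,(QP)^{\mathrm T}+\eta^2\mathcal N(A)+O(\eta^3\|A\|_\infty),\qquad \mathcal N(A)=\mathcal N_{L_+}(A)+\mathcal N_{L_-}(A)+2\tau_1\|A\|_\infty I. \tag{9}
$$

Every $A$ splits as $A=A_G+Y$, where
$$
G=Z^*\Gamma Z^{*\mathrm T},\qquad (A_G)_{ij}=(z_i-z_j)^{\mathrm T}G(z_i-z_j).
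$$
If $A\in\mathbb E_m$, then $G\succeq0$ and $\|A_G\|_\infty=108\,\nu(G)$.

The columns of $Z$ and an orthonormal eigenbasis of $\mathbb U$ form a basis of $\mathbb R^m/\mathbb R\mathbf 1$. Let $|\cdot|$ be the Frobenius norm of forms in this basis, and let $\Gamma_0$ be the form given by the identity matrix in it. The operator $\mathcal L\Gamma=(K-I)\Gamma+\Gamma(K-I)^{\mathrm T}$ is diagonal in these coordinates. It equals $-2\lambda$ on the matrices $A_G$, and has spectrum in $[-2,-2\lambda-\lambda_1]$ on the matrices $Y$.

**Lemma 7.** *Let $\eta\le1/C$ and $\Lambda=1-4\eta\lambda$. Let $A=A_G+Y\in\mathbb E_m$ with $\|A\|_\infty=1$, and write $\mathcal G(\mathcal F(A))=A_{G'}+Y'$. Then*
$$
\operatorname{tr}G'\ge(\Lambda-C\eta^2)\operatorname{tr}G+\eta^2/C,\qquad|Y'|\le(\Lambda-2\eta\lambda_1)|Y|+C\eta^2, \tag{10}
$$
$$
G'=(\Lambda+c\eta^2)G+\eta^2\omega f_N(G)+O(\eta^2|Y|+\eta^3). \tag{11}
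$$
*The number $c$ and the homogeneous map $f_N$ do not depend on $\eta$. We have $f_N=f+O(1/N)$ on $\{G\succeq0:\nu(G)=1\}$, and also in $C^1$ on compact sets of regular matrices.*

*Proof.* Write $L_0=K-I$ and $QP=I+2\eta L_0+\eta^2L_2+O(\eta^3)$. The bound for $Y'$ follows from (9) and the spectrum of $\mathcal L$.

Since $Z^*QP=(1-2\eta\lambda)Z^*+O(\eta^2)$ and $\mathcal N(A)\succeq2\tau_1I$, the Cauchy–Schwarz inequality for $\Gamma$ gives
$$
\operatorname{tr}G'\ge\Lambda\operatorname{tr}G-C\eta^2\sqrt{\operatorname{tr}G}+\eta^2/C.
$$
Young's inequality yields (10), with a larger $C$.

*The linear term.* With $D_\pm=I\pm\operatorname{diag}(E\mathbf 1)$, normalizing (8) gives on $\Omega$
$$
L_2=L_+L_--D_+L_+-D_-L_-+4\cdot\mathbf 1\mathbf 1^{\mathrm T}-4|\Omega|I-E_0^{\mathrm T}E_0 .
$$
Because $E_0+2\operatorname{diag}(E\mathbf 1)=-E_0^{\mathrm T}$, the terms quadratic in $E$ cancel. What remains is
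$$
L_2=L_0^2-2L_0+E_0L_0-L_0E_0+4\cdot\mathbf 1\mathbf 1^{\mathrm T}-4|\Omega|I .
$$
By Lemma 6, $Z^*L_2Z$ is a multiple of the identity. This proves (11) with $\omega f_N(G)=Z^*\mathcal N(A_G)Z^{*\mathrm T}$.

*The nonlinear term.* Since $Z^*Z^{*\mathrm T}=I/(v|\Omega|)$, the regularizer contributes exactly $r\nu(G)I$ to $f_N$. With $\varepsilon'=108\,\varepsilon\nu(G)$, expanding $\psi$ gives
$$
\big(Z^*\mathcal N_{L_\pm}(A_G)Z^{*\mathrm T}\big)_{o,o'}=\frac{\varepsilon'}{2v^2}\sum_{k\ge2}\frac{(2/\varepsilon')^k}{k!}\big\langle \mathsf T_o^k,G^{\otimes k}\mathsf T^k_{o'}\big\rangle, \tag{12}
$$
where
$$
\mathsf T^k_o=\frac1{|\Omega|}\sum_{z_i,z_j\in\Omega}(K\pm E)_{ij}\,z_{i,o}\,\Delta^{\otimes k}.
$$
Both $K$ and $E$ are invariant under $z\mapsto-z$, so $\mathsf T_o^k=0$ for even $k$. The terms with $k\ge5$ sum to $O(N^{-10})$.

For $k=3$, insert $z_i=\bar z-\Delta/2$ and exchange $i$ and $j$. In the part coming from $K$, only $-\Delta/2$ survives, and this part of $\mathsf T^3_o$ is $O(N^{-4})$. In the part coming from $E$, only $\bar z$ survives. Up to the sign $\pm$, its entry $(a,b,c)$ is
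$$
\frac1{D\gamma^3}\sum_g\theta_g\,\mathbf E\big[\bar z_o\bar z_{o_g}\Delta_{a_g}\Delta_{b_g}\Delta_{c_g}\Delta_a\Delta_b\Delta_c\big],
$$
where the expectation refers to one stationary step of $K$.

The law of this step is invariant under changing the sign of any coordinate. So $(o,a,b,c)$ must be a permutation of $(o_g,a_g,b_g,c_g)$. These four indices lie in different blocks, which move independently. If $o\ne o_g$, the expectation contains the factor $\mathbf E[\bar z_{o_g}\Delta_{o_g}]=0$. If $o=o_g$, we use $\mathbf E\Delta_a^2=2\lambda v$ and $\mathbf E\bar z_o^2=v(1-\lambda/2)$. Thus
$$
\mathsf T^3_o=\pm t_N\sum_{g:\,o_g=o}\theta_g\sum_{(a,b,c)}e_a\otimes e_b\otimes e_c+O(N^{-4}),
$$
where $(a,b,c)$ runs over the permutations of $(a_g,b_g,c_g)$.

Adding (12) for both signs gives
$$
\frac{8t_N^2}{v^2\varepsilon'^2}\,\mathcal K(G)+O(N^{-7})=\omega\,\nu(G)^{-2}\mathcal K(G)+O(N^{-7}).
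$$
Since $1/\omega=O(N^6)$, we obtain $f_N=f+O(1/N)$. On regular matrices $\nu$ is linear, and termwise differentiation of (12) gives the same bound for the derivative. ∎

### 3.3 Universality and Hardness

**Theorem 8.** *Let $0<\varepsilon<\infty$, let $V$ be an inward $C^1$ vector field on $\mathbb B^d$, and let $\zeta>0$. There exist $m$ and $\tau_0>0$ such that, for every $0<\tau<\tau_0$, the following holds on a nonempty open set of datasets $X\in\mathbb R^{m\times m}_{>0}$.*

1. *The maps $\mathcal F$ and $\mathcal G$ send $\mathbb E_m\setminus\{0\}$ into the interior of $\mathbb E_m$.*
2. *There are a $C^1$ embedding $\iota:\mathbb B^d\to\mathbb E_m$, a number $0<h<\zeta$ and a field $\tilde V$ with $\|\tilde V-V\|_{C^1}<\zeta$ such that*
$$\tilde{\mathcal T}\circ\iota=\iota\circ(\mathrm{id}+h\tilde V).$$
3. *There are $C>0$ and $\rho<1$ such that, for every initialization $A^0\in\mathbb E_m$, the iterates of Algorithm 1 satisfy $\operatorname{dist}(A^t,\iota(\mathbb B^d))\le C\rho^t$.*

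*Proof.* Take $q,\varrho,\zeta',\mathcal U_0,\mathcal U$ from Lemma 2. We choose $N$ large, then $\eta$ small, and use the admissible datasets. Since $\tau=\tau_1\eta^2$, this covers all small $\tau$. Part 1 follows from Lemma 5.

*Step 1: all orbits come close to $\mathcal A$.* Write $A^t=A_{G^t}+Y^t$ and $y_t=|Y^t|/\operatorname{tr}G^t$. By (10), $y_1$ is bounded independently of $A^0$. Using $1=\|A^t\|_\infty\le C(\operatorname{tr}G^t+|Y^t|)$, we also get
$$
y_{t+1}\le(1-\eta\lambda_1)y_t+C\eta^2 .
$$
So $y_t\le C\eta$ after a number of steps that is independent of $A^0$.

From then on, by (11), the ray of $G^t$ follows the Euler scheme for (3) with step $\eta^2\omega$, up to an error $O(1/N)+O(\eta)$ in the vector field. Fix a time at which the semiflow has mapped all rays into the interior of $\mathcal U_0$. This time does not depend on $N$ or $\eta$. Apply Gronwall's inequality on the interval of this length that precedes a given iterate. For large $N$ and small $\eta$, it shows that the ray of $G^t$ meets $\mathcal U_0$ for all $t\ge t_1$, where $t_1$ is independent of $A^0$.

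*Step 2: elimination of $Y$.* Normalize by $\ell(G)=1$. The matrices in $\mathcal U$ are regular, so $\|A\|_\infty$ is attained at a single pair near $\mathcal U\times\{0\}$. By (9) and Lemma 5, the iteration there has the form
$$
G\mapsto G+\eta^2a_\eta(G,Y),\qquad Y\mapsto\Lambda^{-1}(I+2\eta\mathcal L)Y+\eta^2b_\eta(G,Y),
$$
where $a_\eta$ and $b_\eta$ converge in $C^1$ as $\eta\to0$. This holds along every sequence of admissible datasets, hence uniformly. By (11), $a_0(G,0)=\omega\big(f_N(G)-\ell(f_N(G))G\big)$.

Multiply $a_\eta$ and $b_\eta$ by a fixed cutoff in $G$ that equals one on $\mathcal U$. The resulting map preserves $|Y|\le C\eta$ for large $C$. Its constant $L_{YY}$ is at most $1-\eta\lambda_1$, and the other three Lipschitz constants are $O(\eta^2)$. Theorem A.1 yields an attracting invariant graph $Y=\mathsf Y(G)$ with $\|\mathsf Y\|_{C^1}=O(\eta)$.

On this graph, the map is $\Psi=\mathrm{id}+\eta^2\omega\hat f$. By Lemma 7, $\|\hat f-\bar f\|_{C^1(\mathcal U)}<\zeta'$ for large $N$ and small $\eta$. So Lemma 2 provides $\iota_0$, $h$ and $\tilde V$. Let $\iota(u)$ be $A_{\iota_0(u)}+\mathsf Y(\iota_0(u))$, rescaled to norm one. This gives the identity in part 2.

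By Step 1, $Y^t-\mathsf Y(G^t)$ decays geometrically along every orbit in $\mathbb E_m$, with uniform constants. Hence so does $G^{t+1}-\Psi(G^t)$, and Lemma 2 gives part 3.

*Step 3: the ball can be taken in $\mathbb E_m$.* On the invariant ball, still normalized by $\ell(G)=1$, we have $G\succ0$ and $Y=O(\eta)$. Therefore $\mathcal N(A)\succeq\Gamma_0/C$, and $\Gamma\succeq-\xi\Gamma_0$ for some $0\le\xi=O(\eta)$. Moreover, $QP\,\Gamma_0(QP)^{\mathrm T}\preceq(\Lambda+C\eta^2)\Gamma_0$, and the normalizing factor is $\Lambda+O(\eta^2)$.

By (9), one iteration replaces $\xi$ by $(1+C\eta^2)\xi-\eta^2/C\le\xi-\eta^2/(2C)$. So some iterate $\tilde{\mathcal T}^{t_2}$ maps the ball into $\mathbb E_m$. Replace $\iota$ by $\tilde{\mathcal T}^{t_2}\circ\iota=\iota\circ(\mathrm{id}+h\tilde V)^{t_2}$. This preserves the identity in part 2. It also preserves part 3, since $\tilde{\mathcal T}$ is Lipschitz near the ball. ∎

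**Corollary 9.** *Let $0<\varepsilon<\infty$ and $k\in\mathbb N$. Each of the following occurs on a nonempty open set of positive datasets, for all sufficiently small $\tau>0$.*

1. *The map $\tilde{\mathcal T}$ has exactly $2k-1$ fixed points in $\mathbb E_m$, and $k$ of them are attracting.*
2. *It has exactly one fixed point in $\mathbb E_m$, this point is unstable, and Algorithm 1 fails to converge for an open set of initializations.*
3. *It has an attractor on which every orbit has a positive Lyapunov exponent.*

*Proof.* By Theorem 8, the fixed points in $\mathbb E_m$ correspond to the zeros of $\tilde V$. Suppose that $\mathrm{id}+h\tilde V$ maps a compact set $\mathbb K$ into its interior. Then all orbits starting near $\iota(\mathbb K)$ approach $\iota(\mathbb K)$. Indeed, by continuity they follow an orbit in $\iota(\mathbb K)$ until $C\rho^t$ is negligible, and afterwards they are pseudo-orbits whose errors are too small to leave $\mathbb K$.

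For 1, take $d=1$ and a field with $2k-1$ simple zeros. For 2, take $V(u)=(1-2|u|^2)u+(-u_2,u_1)$. Its only zero is repelling, and an annulus without zeros is mapped into its interior.

For 3, embed a closed manifold with an Anosov flow into a ball and extend the field so that this manifold is a hyperbolic attractor. The flow map at a suitable time $T$ has a trapping region and an expanding cone field. Both persist for $(\mathrm{id}+h\tilde V)^{\lfloor T/h\rfloor}$, which is $C^1$-close to it when $\zeta$ is small. ∎

Whenever $\mathcal F$ and $\mathcal G$ preserve $\mathbb E_m\setminus\{0\}$, Brouwer's theorem on a base of this cone shows that a fixed point exists in $\mathbb E_m$. The next result concerns finding one.

**Theorem 10.** *Fix a rational $\varepsilon>0$. The following problem is PPAD-hard. Given a positive rational dataset $X$ and a rational $\tau>0$ for which $\mathcal F$ and $\mathcal G$ preserve $\mathbb E_m\setminus\{0\}$, and given $1/\xi$ in unary, find a $\xi$-fixed point in $\mathbb E_m$.*

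*Proof.* We reduce from the problem (7), which is PPAD-hard by Theorem A.3. Given $U$ and $\kappa$, choose $q$ and $\varrho$ as in Lemma 3. Then $n=k^3$, $D$ and $1/\varrho$ are polynomial in $k$ and $1/\kappa$. Round the weights $\theta_g$ to multiples of $1/N$, which changes $f$ by $O(1/N)$. Construct the rational dataset (8) and set $\xi=\eta^3$.

Let $A=A_G+Y\in\mathbb E_m$ be a $\xi$-fixed point. Then $\mathcal G(\mathcal F(A))=\Lambda'A+O(\eta^3)$ for some $\Lambda'>0$. The first inequality in (10) forces $\Lambda'\ge\Lambda-C\eta^2$. The second then gives $|Y|=O(\eta)$, so $\nu(G)=\frac1{108}+O(\eta)$. After rescaling $G$ to $\nu(G)=1$, equation (11) yields, for some $\mu$,
$$
f(G)-\mu G=O(1/N)+O(\eta).
$$
Choose $N$ and then $1/\eta$ polynomially large. Lemma 1 gives $\|R(x^1/s_1)\|_1\le\delta^2$, and by Lemma 3 the color marginal of $x^1/s_1$ solves (7). Both the dataset and this solution are computed in polynomial time. ∎

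**Remark 11.** Corollary 9 answers the question of [2] about a better metric negatively for general data. In case 1 with $k\ge2$, no metric makes $\tilde{\mathcal T}$ contractive. In case 2, no metric inducing the usual topology makes it nonexpansive.

This separates every $0<\varepsilon<\infty$ from both extremes. For $\varepsilon=0$, the maps preserve the entrywise order, and for $\varepsilon=\infty$ they preserve the order of $\mathbb E_m$. In both cases they are nonexpansive in Hilbert's projective metric [14]. It also follows that the monotonicity of the Sinkhorn map mentioned in a remark of [13] does not hold in general. The convergence results of [2] are unaffected, since they require a large regularizer.

## 4 Mahalanobis-Like Distances

We turn to the Gaussian model of [2], with an arbitrary fixed $\tau>0$. For the columns $X_i$ of the dataset and $A\succeq0$, let
$$
\mathcal F(A)_{ij}=\exp\big(-(X_i-X_j)^{\mathrm T}A(X_i-X_j)\big)+\tau\delta_{ij},
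$$
and define $\mathcal G$ in the same way with the rows. The bandwidth is absorbed into $X$. The normalizing factor in Algorithm 1 is always $\vartheta=1/(1+\tau)$.

This iteration can simulate recurrent neural networks with the activation $\sigma(t)=\exp(-e^t)$.

**Lemma 12.** *Let $\Phi(a)=\sigma(\mathsf Wa+b)$ on $[0,1]^d$, where $|b_e|+\sum_f|\mathsf W_{ef}|^{1/2}\le\Theta$ for all $e$, and let $\xi>0$. There are a dataset and an affine family $A(a)\succeq0$ with unit diagonal and $\|A(a)-A(a')\|_\infty=\vartheta\|a-a'\|_\infty$ such that*
$$
\min_{a'\in[0,1]^d}\|\tilde{\mathcal T}(A)-A(a')\|_\infty\le\xi,\qquad\|\tilde{\mathcal T}(A)-A(\Phi(a))\|_\infty\le\xi+L\|A-A(a)\|_\infty
$$
*for all $a\in[0,1]^d$ and all $A\succeq0$ with $\|A\|_\infty=1$. The constant $L$ depends only on $\tau$ and $\Theta$. For fixed $\tau$ and $\Theta$, the dataset has size polynomial in $d$ and $1/\xi$.*

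*Proof.* The features are $(f,i,\pm,l)$ with $f\in[d]$ and $i,l\in[N]$. Those with the same $(f,i)$ form a *group*. For each group, there is one sample that equals a large number $T$ on the group and zero elsewhere. The other samples are $(e,j)\in[d]\times[N]$, with entries
$$
X_{(f,i,\pm,l),(e,j)}=\pm\frac{w_e}{2N}\delta_{ef}+\frac{h^\pm_{ef}}N\delta_{ij},
$$
where
$$
h^+_{ef}=\sqrt{\frac{|\mathsf W_{ef}|}{4\vartheta}},\qquad h^-_{ef}=-\operatorname{sign}(\mathsf W_{ef})h^+_{ef},\qquad w_e^2=\vartheta^{-1}e^{\,b_e+\sum_f|\mathsf W_{ef}|}.
$$
The matrix $A(a)$ vanishes between different groups. Within the group $(f,i)$, its off-diagonal entries are $\vartheta$ for equal signs and $\vartheta a_f$ for opposite signs.

Let $B=\vartheta\mathcal F(A)$, and let $\bar B_f$ be the mean of its block on the samples $(f,\cdot)$. Since $B\succeq(1-\vartheta)I$, features in different groups have squared $B$-distance at least $(1-\vartheta)T^2$. Within the group $(f,i)$, the squared distance is $0$ for equal signs and $w_f^2\bar B_f+O(d/N)$ for opposite signs. For large $T$ and $N$, the first claim follows with $a'_f=\exp(-w_f^2\bar B_f)$.

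For $j\ne j'$, the difference of the samples $(e,j)$ and $(e,j')$ has $\ell_1$ norm at most $2\Theta/\sqrt\vartheta$. Its squared $A(a)$-length is
$$
2\vartheta\sum_f\big((h^+_{ef})^2+(h^-_{ef})^2+2a_fh^+_{ef}h^-_{ef}\big)+O(1/N)=\sum_f|\mathsf W_{ef}|-(\mathsf Wa)_e+O(1/N).
$$
Hence $w_e^2\bar B_e=e^{(\mathsf Wa+b)_e}+O(1/N+\|A-A(a)\|_\infty)$, which proves the second claim. ∎

Adding a constant to all entries makes this dataset positive and changes no difference. An inverse-polynomial perturbation makes it rational, with distinct rows and columns, and preserves the estimates with $2\xi$ in place of $\xi$.

**Theorem 13.** *Fix $\tau>0$ in the Gaussian Mahalanobis model.*

1. *For every continuous $F:[0,1]^k\to[0,1]^k$ and $\zeta>0$, there are a dataset and a linear map $u$ such that*
$$\|u(A^{t+2})-F(u(A^t))\|_\infty<\zeta$$
*for all $t\ge1$ and all initializations $A^0\succeq0$. Every point of $[0,1]^k$ equals $u(A^0)$ for an initialization for which this also holds at $t=0$.*
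2. *There is a constant $\xi>0$ such that finding a positive semidefinite $\xi$-fixed point of a given dataset is PPAD-hard.*

*Proof.* 1. We may assume that $F$ takes values in $(0,1)^k$. Networks with one hidden layer and a continuous sigmoidal activation are dense in the continuous functions on a cube [6]. Applying this to $\sigma^{-1}\circ F$, we approximate $F$ by $u\mapsto\sigma(\mathsf W_2\sigma(\mathsf W_1u+b_1)+b_2)$. This is the first component of $\Phi\circ\Phi$ for
$$
\Phi(u,y)=\big(\sigma(\mathsf W_2y+b_2),\ \sigma(\mathsf W_1u+b_1)\big).
$$
Apply Lemma 12 with small $\xi$, and set $u(A)_f=\vartheta^{-1}A_{(f,1,+,1),(f,1,-,1)}$ for $f\in[k]$.

2\. We reduce from Pure-Circuit (Theorem A.4). Read a value as $0$ if it is at most $0.1$, as $1$ if it is at least $0.9$, and as $\perp$ otherwise. A NOR gate with inputs $i,j$ is given the output $\sigma(30(a_i+a_j-\frac12))$. A PURIFY gate with input $i$ is given the outputs $\sigma(30(\frac13-a_i))$ and $\sigma(30(\frac23-a_i))$.

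We have $\sigma(t)\ge0.99$ for $t\le-5$ and $\sigma(t)\le0.01$ for $t\ge5$. So every $a$ with $\|\Phi(a)-a\|_\infty\le0.05$ satisfies all gates.

Here $\Theta$ is an absolute constant. By Lemma 12, a $\xi$-fixed point is within $O(\xi)$ of some $A(a)$ with $\|\Phi(a)-a\|_\infty=O(\xi)$, where the constants depend only on $\tau$. For a small constant $\xi$, its entries therefore determine a solution of the circuit. ∎

## 5 Conclusions

We have shown that two substitutes for exact OT in unsupervised ground metric learning can produce arbitrary dynamics and have PPAD-hard fixed point problems. For Sinkhorn divergences, this holds at every finite positive $\varepsilon$, on open sets of positive data, and while all divergences remain nonnegative. Any convergence theory at small regularization must therefore restrict the data, and genericity is not a sufficient restriction.

These are worst-case results. The Sinkhorn datasets are large and nearly diagonal, and we do not claim that they explain the stagnation reported in [2]. Theorem 10 concerns solutions in $\mathbb E_m$ and inverse-polynomial accuracy. We leave open whether it extends to constant accuracy, and which statistical models of the data guarantee convergence.

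## A Supplementary Material

**Theorem A.1** (Attracting invariant graphs; [11, Thm. XII.3.1], [17, Chs. 1 and 3])**.** *Let $\mathcal W$ be a closed Euclidean ball, and let $(u,w)\mapsto(u+a(u,w),b(u,w))$ map $\mathbb R^d\times\mathcal W$ into itself. Let $L_{uu},L_{uw}$ be Lipschitz constants of $a$, and $L_{wu},L_{ww}$ those of $b$, with respect to $u$ and $w$. Assume*
$$
L_{uu}+L_{ww}+2\sqrt{L_{uw}L_{wu}}<1 .
$$
*Then there is an invariant graph $w=\mathsf w(u)$ with Lipschitz constant at most $2L_{wu}/(1-L_{uu}-L_{ww})$, and the map contracts $|w-\mathsf w(u)|$ by a factor less than one. If $a$ and $b$ have bounded, uniformly continuous derivatives, then $\mathsf w$ is $C^1$.*

**Theorem A.2** ([18, Thm. 25.7])**.** *If differentiable concave functions on an open convex set converge pointwise to a differentiable function, then their gradients converge uniformly on compact subsets.*

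**Theorem A.3** ([3])**.** *Given a rational $U\in[0,1]^{k\times k}$ and $1/\kappa$ in unary, finding $\pi\in\Sigma_k$ with (7) is PPAD-hard.*

The result in [3] concerns bimatrix games at inverse-polynomial accuracy. The symmetric form follows by the usual reduction. Rescale the payoff matrices $U_1,U_2$ to $[\frac12,1]$ and set $U=\begin{pmatrix}0&U_1\\U_2^{\mathrm T}&0\end{pmatrix}$. If $\pi=(\alpha x,(1-\alpha)y)$ satisfies (7) with $\kappa\le\frac18$, then $\frac14\le2\alpha(1-\alpha)+\kappa$. Hence $\alpha(1-\alpha)\ge\frac1{16}$, and both players have regret at most $16\kappa$ at $(x,y)$.

**Theorem A.4** ([8, Thm. 2.1])**.** *Consider a circuit, possibly with cycles, in which every node is the output of exactly one NOR or PURIFY gate. It is PPAD-complete to assign values in $\{0,1,\perp\}$ to the nodes subject to the following rules. A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and both equal the input if the input lies in $\{0,1\}$.*
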